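\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Na}{N_{\rm a}}
\newcommand{\bNa}{\overline{N}_{\rm a}}
\newcommand{\bNz}{\overline{N}_0}

\begin{document}

\title{Safe Switching among Dynamical Movement Primitives under Small Disturbances: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that switches among stable movement primitives must stay where their stability certificates are valid. For finitely many discrete-time primitives, Veer and Poulakakis proved that an average dwell-time bound and an inclusion between Lyapunov sublevel sets guarantee this, provided the initial state lies in a prescribed set and the disturbance is sufficiently small. We give a short, self-contained proof of their theorem, by one induction along a scalar sequence and without input-to-state stability theory. The proof needs continuity in place of Lipschitz continuity. It also shows that, for sufficiently small disturbances, the disturbance term in their trapping set can be dropped.
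\end{abstract}

\section{Introduction}

A robot can respond to a changing environment by switching among a few pre-designed motions. When each motion is an attractor of its own closed-loop dynamics, a motion plan defines a switched system whose subsystems have different equilibria. Such a system need not settle while switching continues. The relevant question is whether its state stays where every primitive can still be executed, even when external forces act on the robot.

The usual way to obtain such guarantees is to limit the switching rate. Hespanha and Morse~\cite{HM} introduced average dwell time for systems with a common equilibrium, and Alpcan and Ba\c{s}ar~\cite{AB} constructed trapping sets for distinct equilibria under a dwell-time bound. Veer and Poulakakis treated disturbances, first for globally input-to-state stable (ISS) subsystems~\cite{VPglobal}, and then using only local Lyapunov functions of the undisturbed subsystems~\cite[Theorem~1]{VP}. The latter theorem is our subject. Later work on distinct equilibria includes descriptions of the limiting behavior through $\Omega$-limit sets~\cite{BT,BLT} and results for affine systems~\cite{DEJ,ASCDP}. These concern continuous time and use other hypotheses, and we know of no proof of~\cite[Theorem~1]{VP} besides the original.

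That proof has four stages. A covering argument with two cases gives a uniform Lipschitz constant over a possibly infinite-dimensional ball of disturbances. An argument from~\cite{VRP} then turns each Lyapunov function into a local ISS-Lyapunov function. Next comes the global result~\cite[Corollary~2]{VPglobal}, which rests on an estimate of the accumulated disturbance, restarted at switches that occur near the outgoing equilibrium. Finally, that result is localized to the estimated basins of attraction (BoAs).

In this paper we prove the theorem directly, with the same dwell-time bound. The tools are familiar. Giving up part of a decay rate to dominate an input above a threshold is standard in ISS theory~\cite{JW}, and is combined with average dwell time in~\cite{HLT}. Our scalar sequence is a multiplicative form of Lindley's recursion~\cite{Lindley}, and plays the role of the dwell-time counters in~\cite{ML,CTG}. What we add is the observation that the set construction of~\cite{VP} already supplies a fixed positive threshold, which serves for the disturbance and for the switches at once. As a result, no Lipschitz constant, ISS gain, sum over past disturbances or global theorem is needed (Theorem~\ref{thm:main}).

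\section{Overview: Proof Strategy}

We bound the active Lyapunov function by a level $c_k$ that is never allowed to fall below a constant $\omega>0$. An undisturbed step contracts a level by a factor $\lambda$. However, the dwell-time bound of~\cite{VP} only requires contraction by a larger factor $\theta<1$. This leaves a margin of at least $(\theta-\lambda)\omega$ at every step, and by continuity a small disturbance fits within it.

Hence a disturbed step takes the level $c$ to $\theta c$, while a switch takes $c$ to $\max\{\omega,\mu c\}$ for a constant $\mu\geq1$. The average dwell time keeps the resulting levels at most $\mu^{N_0}\omega$. Since the levels depend only on the switching signal, they can be bounded before the state is considered, and the state is then followed entirely inside the BoA estimates. Section~\ref{sec:safety} gives the precise statement, and the appendix contains the whole proof.

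\section{Safety under Switching and Small Disturbances}
\label{sec:safety}

The setting and the constants in this section are those of~\cite{VP}, except that local Lipschitz continuity is relaxed to continuity.

\subsection{Primitives and Their Lyapunov Functions}
\label{subsec:prim}

Let $\cP$ be a finite set, and let $(\cD,\|\cdot\|_\cD)$ be a normed space of disturbance values, of any dimension. A primitive $p\in\cP$ consists of a map $f_p:\cX_p\times\cD\to\cX_p$, where $\cX_p\subseteq\mathbb{R}^n$, and a fixed point $x_p^*$ of $f_p(\cdot,0)$. Its stability is certified by a Lyapunov function $V_p:\mathbb{R}^n\to\mathbb{R}_+$ that is continuous, radially unbounded, and zero exactly at $x_p^*$. The sets
\[
\cM_p(c):=\{x\mid V_p(x)\leq c\},\qquad \cM(c):=\bigcup_{p\in\cP}\cM_p(c)
\]
are then compact. A BoA estimate is a set $\cB_p=\cM_p(\overline{\kappa}_p)\subseteq\cX_p$, with $\overline{\kappa}_p>0$, such that
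\begin{equation}\label{eq:decay}
V_p(f_p(x,0))\leq\lambda V_p(x)\qquad\text{for all }x\in\cB_p ,
\end{equation}
where $\lambda\in(0,1)$ is common to all primitives.

\subsection{Conditions on the Switching Signal}

A switching signal is a map $\sigma:\mathbb{Z}_+\to\cP$. It has a switch at time $k\geq1$ if $\sigma(k)\neq\sigma(k-1)$.

\begin{definition}[\cite{HM}]\label{def:adt}
Given $N_0,\Na>0$, the signal $\sigma$ has average dwell time $\Na$ with constant $N_0$ if, for every $m\in\mathbb{Z}_+$, any $m$ consecutive times contain at most $N_0+m/\Na$ switches.
\end{definition}

For $\kappa>0$, define\footnote{Notation: $\mathring{S}$ is the interior of $S$. The class $\mathcal{K}_\infty$ consists of the continuous, strictly increasing, unbounded functions $\alpha:\mathbb{R}_+\to\mathbb{R}_+$ with $\alpha(0)=0$.}
\begin{align}
\omega=\omega(\kappa)&:=\max_{p\in\cP}\ \max_{x\in\cM(\kappa)}V_p(x),\label{eq:omega}\\
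\mu=\mu(\kappa)&:=\max_{p,q\in\cP}\ \max_{x\in\cB_p\setminus\mathring{\cM}_p(\kappa)}\frac{V_q(x)}{V_p(x)} .\label{eq:mu}
\end{align}
Then $\omega>0$, and the choice $q=p$ shows that $\mu\geq1$. Moreover, for all $p,q\in\cP$,
\begin{equation}\label{eq:switch}
V_q(x)\leq\max\{\omega,\ \mu V_p(x)\}\qquad\text{for all }x\in\cB_p .
\end{equation}
Indeed, \eqref{eq:omega} applies if $V_p(x)\leq\kappa$, and \eqref{eq:mu} applies otherwise.

Fix any $\epsilon\in(\lambda,1)$. The lower bound on the average dwell time is
\begin{equation}\label{eq:Na}
\bNa:=\frac{\ln\mu}{\ln(\epsilon/\lambda)} ,
\end{equation}
and the upper bound $\bNz$ on $N_0$ is required to satisfy
\begin{equation}\label{eq:contain}
\cM(\mu^{\bNz}\omega)\subset\bigcap_{p\in\cP}\mathring{\cB}_p .
\end{equation}
Following~\cite{VP}, operation is called safe if $\bigcap_{p}\cB_p$ contains all the fixed points and the whole solution. For the fixed points this is immediate from \eqref{eq:contain}.

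\subsection{Safety Guarantee: The Disturbed System}

For a sequence $d=\{d_k\}_{k\in\mathbb{Z}_+}$ in $\cD$, write $\|d\|_\infty:=\sup_k\|d_k\|_\cD$, and consider
\begin{equation}\label{eq:system}
x_{k+1}=f_{\sigma(k)}(x_k,d_k).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item[(i)] each $f_p$ is continuous and has a Lyapunov function $V_p$ and a BoA estimate $\cB_p$ as in Section~\ref{subsec:prim};
\item[(ii)] the inclusion \eqref{eq:contain} holds for some $\kappa>0$ and $\bNz>0$.
\end{enumerate}
Then there is a $\delta>0$ with the following property. Whenever $\|d\|_\infty<\delta$, the signal $\sigma$ satisfies Definition~\ref{def:adt} with $N_0\leq\bNz$ and $\Na\geq\bNa$, and $x_0\in\cM_{\sigma(0)}(\omega)$, the solution of \eqref{eq:system} exists for all $k\in\mathbb{Z}_+$ and satisfies
\begin{equation}\label{eq:bound}
V_{\sigma(k)}(x_k)\leq\mu^{N_0}\omega .
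\end{equation}
For any prescribed $\alpha\in\mathcal{K}_\infty$, the number $\delta$ can be chosen so that these solutions also satisfy
\begin{equation}\label{eq:target}
x_k\in\cM\big(\mu^{N_0}\omega+\alpha(\|d\|_\infty)\big)\subset\bigcap_{p\in\cP}\cB_p .
\end{equation}
\end{theorem}

The appendix gives the proof.

\begin{rem}
Since $\bigcap_p\cM_p(\omega)\subseteq\cM_{\sigma(0)}(\omega)$, the conclusion \eqref{eq:target} contains~\cite[Theorem~1]{VP} in full, whichever function $\alpha$ is meant there. The bound \eqref{eq:bound} says more: the state stays in $\cM(\mu^{N_0}\omega)$, which is the set that~\cite{VP} obtains for $d=0$.
\end{rem}

\begin{rem}\label{rem:upper}
The definitions \eqref{eq:omega} and \eqref{eq:mu} enter the proof only through \eqref{eq:switch} and the inequalities $\omega>0$, $\mu\geq1$. Thus $\omega$ and $\mu$ may be replaced throughout by upper bounds.\footnote{The proof also applies if $V_p$ is given only on $\cX_p$, as long as each $\cB_p$ is compact and \eqref{eq:omega}, \eqref{eq:mu} are defined. Indeed, \eqref{eq:contain} forces $\mu^{\bNz}\omega<\overline{\kappa}_p$, since otherwise $\cB_p$ would be nonempty, compact and open in $\mathbb{R}^n$. So the sets in the last step of the proof are still compact for small $\eta$.}
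\end{rem}

\begin{rem}\label{rem:gain}
The method loses nothing when the effect of the disturbance is known. Let $\sigma$ and $x_0$ be as in Theorem~\ref{thm:main}. In place of $\|d\|_\infty<\delta$, suppose that $V_p(f_p(x,d_k))\leq\lambda V_p(x)+a$ for some $a\geq0$ and all $p$, $k$ and $x\in\cB_p$. Put
\[
R:=\mu^{N_0}\max\{\omega,\ a/(1-\epsilon)\}.
\]
If $\cM(R)\subset\bigcap_p\cB_p$, then $x_k\in\cM(R)$ for all $k$, as is checked at the end of the appendix. The level in~\cite[Eq.~(33)]{VPglobal}, on which~\cite{VP} relies, has a sum in place of this maximum.
\end{rem}

\section{Consequence for a 3D Limit-Cycle Biped}

The example in~\cite[Section~IV]{VP} is a biped that switches among three gaits, each described by a two-dimensional forced Poincar\'e map. Using upper bounds for $\omega$ and $\mu$ at $\kappa=0.002$, its authors report that \eqref{eq:contain} holds with $\bNz=2$ and that $\bNa=0.99$. We take their model and computations as given.

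Every signal satisfies Definition~\ref{def:adt} with $\Na=1$ and any $N_0>0$. Since $\bNa\leq1$ and $\delta$ does not depend on $N_0$, we may let $N_0\to0$ in \eqref{eq:bound}. By Remark~\ref{rem:upper}, under arbitrary switching and sufficiently small forces, a reduced state that starts in $\cM_{\sigma(0)}(\omega)$ lies in $\cM_{\sigma(k)}(\omega)$ at every stride $k$.

\section{Conclusion}

The safe-switching theorem of Veer and Poulakakis follows from a comparison with one scalar sequence. The margin in their dwell-time bound absorbs a sufficiently small disturbance at the step where it occurs. Under their hypotheses, the trapping set computed for the undisturbed system therefore remains valid for such disturbances.

\section*{Appendix}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\theta:=\lambda/\epsilon\in(\lambda,1)$. By \eqref{eq:Na}, the condition $\Na\geq\bNa$ says that $\theta\mu^{1/\Na}\leq1$.

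\smallskip
\noindent\emph{Choice of $\delta$.} There is a $\delta>0$ such that
\begin{equation}\label{eq:margin}
V_p(f_p(x,w))<\lambda V_p(x)+(\theta-\lambda)\omega
\end{equation}
for all $p\in\cP$, $x\in\cB_p$ and $\|w\|_\cD<\delta$. Indeed, for each of the finitely many $p$, the pairs $(x,w)$ violating \eqref{eq:margin} form a closed subset of $\cB_p\times\cD$. By \eqref{eq:decay} this subset misses the compact set $\cB_p\times\{0\}$, so it is empty or at positive distance from that set.

\smallskip
\noindent\emph{The levels.} Let $s_k:=1$ if $\sigma$ has a switch at time $k$, and $s_k:=0$ otherwise. Define
\begin{equation}\label{eq:levels}
c_0:=\omega,\qquad c_{k+1}:=\max\{\omega,\ \mu^{s_{k+1}}\theta c_k\}.
\end{equation}
Given $k$, let $j\leq k$ be the last index with $c_j=\omega$. Then \eqref{eq:levels} and Definition~\ref{def:adt} give
\begin{align}
c_k&=\mu^{s_{j+1}+\dots+s_k}\,\theta^{k-j}\,\omega\nonumber\\
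&\leq\mu^{N_0}\big(\theta\mu^{1/\Na}\big)^{k-j}\omega\ \leq\ \mu^{N_0}\omega .\label{eq:level-bound}
\end{align}
By \eqref{eq:contain}, it follows that $\cM_p(c_k)\subset\cB_p$ for all $p$ and $k$.

\smallskip
\noindent\emph{The induction.} We show that $V_{\sigma(k)}(x_k)\leq c_k$, which by \eqref{eq:level-bound} proves \eqref{eq:bound}. For $k=0$ this is assumed. Suppose it holds at $k$, and let $p:=\sigma(k)$. Then $x_k\in\cB_p$, so $x_{k+1}$ is defined, and \eqref{eq:margin} together with $\omega\leq c_k$ gives
\begin{equation}\label{eq:step}
V_p(x_{k+1})\leq\lambda c_k+(\theta-\lambda)c_k=\theta c_k .
\end{equation}
If $s_{k+1}=0$, we are done, because $\theta c_k\leq c_{k+1}$. If $s_{k+1}=1$, note that $x_{k+1}\in\cM_p(c_k)\subset\cB_p$, so \eqref{eq:switch} gives
\[
V_{\sigma(k+1)}(x_{k+1})\leq\max\{\omega,\ \mu\theta c_k\}=c_{k+1}.
\]

\noindent\emph{The form \eqref{eq:target}.} The membership in \eqref{eq:target} follows from \eqref{eq:bound}. For the inclusion, consider the nested compact sets
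\[
\cM(\mu^{\bNz}\omega+\eta)\setminus\bigcap_{p\in\cP}\mathring{\cB}_p,\qquad\eta>0 .
\]
Since $\cM(c)=\{x\mid\min_pV_p(x)\leq c\}$, their intersection is empty by \eqref{eq:contain}. Hence one of them is empty, and it suffices to decrease $\delta$ until $\alpha(\delta)\leq\eta$ for that $\eta$.
\end{IEEEproof}

\smallskip
The remaining verification is not needed for Theorem~\ref{thm:main}.

\begin{IEEEproof}[Proof of Remark~\ref{rem:gain}]
Replace $\omega$ in \eqref{eq:levels} and \eqref{eq:level-bound} by $r:=\max\{\omega,a/(\theta-\lambda)\}$. Then $a\leq(\theta-\lambda)c_k$. Also $\theta c_k\leq\theta\mu^{N_0}r\leq R$, because $\theta-\lambda=\theta(1-\epsilon)$. Add $x_k\in\cM(R)$ to the induction hypothesis; both parts hold at $k=0$. If they hold at $k$, then $x_k\in\cB_p$ for $p=\sigma(k)$, and the assumed inequality gives \eqref{eq:step}. Hence $x_{k+1}\in\cM(R)\subset\cB_p$, and $V_{\sigma(k+1)}(x_{k+1})\leq c_{k+1}$ follows as before, using \eqref{eq:switch} and $\omega\leq r$ at a switch.
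\end{IEEEproof}

\end{document}
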